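# Contextual Pricing with Heterogeneous Buyers and No Sampling Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual pricing against one linear buyer has regret of order $\log\log T$, while a random draw from two buyer types forces regret of order $\sqrt T$. We ask whether this jump is caused by heterogeneity or by the sampling noise that comes with it. To separate the two, we let the seller post each price to the whole population and observe the exact fraction that buys. For $K$ types in dimension $d$, we give a deterministic algorithm with regret $(K+d)^{O(K)}\log\log T$, so the jump disappears for every fixed $K$. However, $O(\log^7T)$ types force regret $\widetilde\Omega(\sqrt{dT})$ once $d\ge 2\lceil\log_2T\rceil$. Finally, we show that regret $\widetilde O(\sqrt{dT})$ is attainable for every population, finitely supported or not. Polylogarithmically many types are therefore as hard as infinitely many.

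## 1 Introduction

In contextual pricing, a seller meets a sequence of products with features $u_1,\dots,u_T\in\mathbb R^d$ and posts a price for each. A buyer of type $\theta$ accepts any price up to $\langle\theta,u_t\rangle$. If all buyers share one unknown type, the seller learns very quickly: the regret is $O(d\log\log T+d\log d)$ (Liu et al., 2021).

Lykouris et al. (2025) introduced a heterogeneous version, in which each round's buyer is drawn from an unknown distribution on $K$ types. They proved a regret bound of $\widetilde O(K\sqrt{dT})$, and a lower bound of $\Omega(\sqrt{KdT})$ for $K\geq 2$ and long horizons.

Two things change between these models. The population becomes a mixture of unlabeled linear functions, and the feedback becomes a coin flip. The $\sqrt T$ lower bound relies on the second change, since it asks the seller to estimate the bias of a coin. Yet a seller who lists a product at one price for a large market sees demand with almost no sampling error. This leads to our question:

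> *Is a heterogeneous population still hard to price when its demand is observed without noise?*

### 1.1 Our Contribution

**Our setting (Section 2).** We keep the population, the adversarial contexts and the benchmark of Lykouris et al. (2025). We replace the purchase bit by its expectation, which we call *market feedback*. For $K=1$ this is the classical problem. For larger $K$, the seller learns how much of the market bought, but not which types did.

**Many types (Section 3).** Let $k=\lceil\log_2T\rceil$ and $2k\le d\le T$. We show that the minimax regret is $\widetilde\Theta(\sqrt{dT})$ for every $K\ge15k^7$, including $K=\infty$.

The lower bound cannot use small biases, because an exact observation detects any change in demand at the posted price. We instead build a population with polynomially many types whose *entire demand curve is identical* on exponentially many products, except for one hidden product. The construction also rules out every bound of the form $\phi(K)\,d^{O(1)}\,T^{1/2-c}$ with $c>0$. The upper bound measures the information that Thompson sampling gains about imaginary samples of buyers, at all sample sizes simultaneously.

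**Few types (Section 4).** We give a deterministic algorithm with regret $(K+d)^{O(K)}\log\log T$. The dependence on $T$ is optimal even for one type. The algorithm needs no knowledge of the market shares, no lower bound on them, and no separation between types.

So the answer depends on $K$. For fixed $K$ and $d$, the $\sqrt T$ rate is entirely due to noise. For polylogarithmic $K$, heterogeneity produces that rate on its own.

### 1.2 Related Work

**(I) Noiseless contextual pricing.** Kleinberg and Leighton (2003) proved the $\Theta(\log\log T)$ rate for one buyer without contexts. Paes Leme and Schneider (2022) and Liu et al. (2021) extended it to linear valuations. We borrow from these works the doubly exponential scales and the practice of pricing at a low quantile. Their potential functions use a convex knowledge set, which unlabeled mixtures do not have.

Liu et al. also show that a nonlinear class can be hard to price when it hides one valuable context among many. Our lower bound ends with the same counting argument; the new step is to realize such a class with few linear buyers. Feng et al. (2026) obtain doubly logarithmic bounds for a different problem, two-sided markets with several traders.

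**(II) Heterogeneous buyers.** The closest work is Lykouris et al. (2025), which builds on the non-contextual model of Cesa-Bianchi et al. (2019). It also studies feedback that reveals the sampled buyer's label or type. That feedback removes anonymity and keeps the noise, whereas ours does the reverse. For unrestricted populations, it states a bound of $\widetilde O(d^{2/5}T^{4/5})$ with purchase bits. Dai et al. (2026) enrich non-contextual feedback through menus. Like them, we exploit the fact that intervals of small mass are cheap to estimate. We know of no earlier bounds specific to contextual mixtures under market feedback.

**(III) Tomography and learning techniques.** Signed measures with vanishing projections are the *switching components* of discrete tomography, and describing them by polynomials is standard (Hajdu and Tijdeman, 2001; Alpers and Larman, 2015). Our hiding property resembles the randomized encodings of Ishai and Kushilevitz (2000), but must hold over the reals with a polynomial-size sample space.

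Section 3.2 uses the information-theoretic analysis of Russo and Van Roy (2016), minimax duality as in Bubeck et al. (2015), and Maurey's device of approximating a mixture by samples. Section 4 draws on apple tasting (Helmbold et al., 2000; Chase and Mehalel, 2024), on the product polynomial of Vidal et al. (2005), and on eluder-dimension arguments (Russo and Van Roy, 2013).

## 2 Setup and Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, and $|b|$ for the number of ones in a binary vector $b$. The set $\Delta_K(\Theta)$ consists of the distributions on $\Theta$ supported on at most $K$ points, and $\Delta_\infty(\Theta)$ of all Borel distributions. The symbols $c,C$ denote positive absolute constants, except where $c$ is an index.

**Problem setup.** The seller knows a type space $\Theta\subseteq[0,1]^d$ and a set $\mathcal U$ of unit vectors, with $\langle\theta,u\rangle\in[0,1]$ for all $\theta\in\Theta$ and $u\in\mathcal U$. A population $D$ has demand and revenue
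$$\mathsf{dem}_D(p,u)=D\{\theta:\langle\theta,u\rangle\ge p\},\qquad \mathsf{rev}_D(p,u)=p\,\mathsf{dem}_D(p,u).$$
The true population $D_\star\in\Delta_K(\Theta)$ is unknown, and we use the subscript $\star$ for it. In round $t\in[T]$:

1. an adversary, who sees the past, reveals $u_t\in\mathcal U$;
2. the seller posts $p_t\in[0,1]$;
3. the seller observes $y_t=\mathsf{dem}_\star(p_t,u_t)$ and earns $p_ty_t$.

**Benchmark.** The *gap* of a price $p$ at $u$ is $\max_q\mathsf{rev}_\star(q,u)-\mathsf{rev}_\star(p,u)$. Regret is the sum of the gaps of the posted prices. We write $R^*(K,d,T)$ for the minimax expected regret, maximized over admissible $\Theta$ and $\mathcal U$.

**Basic pricing facts.** Demand is nonincreasing, so lowering a price by $\varepsilon$ loses at most $\varepsilon$ in revenue. We allow negative prices as shorthand for posting $0$, which gives the same feedback and no less revenue. For $\tau\le1$, the set $\Theta$ contains a Euclidean $\tau$-net of size at most $(2d/\tau)^d$.

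## 3 The Minimax Regret with Many Types

**Theorem 3.1.** *Let $T\ge4$, $k=\lceil\log_2T\rceil$, $2k\le d\le T$ and $15k^7\le K\le\infty$. Then*
$$c\,\frac{\sqrt{dT}}{\log^{12}T}\;\le\;R^*(K,d,T)\;\le\;C\sqrt{dT}\,\log^3T.$$

The lower bound is Theorem 3.2 with $m=2$ and $L=\lfloor d/2k\rfloor$. The upper bound is Theorem 3.9. Omitted proofs are in Appendix A.

### 3.1 Lower Bound: Hiding a Product

**Theorem 3.2.** *Let $k,m\ge2$ and $L\ge1$ be integers. If $K\ge15k^7$, $d\ge kmL$ and $T\ge4L$, then*
$$R^*(K,d,T)\ge c\,k^{-11}\min\{Lm^k,\sqrt{LT}\}.$$

Think of $b\in\{0,1\}^k$ as marking the places where a product differs from a secret product. A linear buyer's valuation will be an affine function of $b$. We want a small population whose valuations reveal only whether $b=0$.

**Lemma 3.3 (Hiding).** *For every $k\ge2$ there is a random integer affine function $A(b)=\alpha_0+\sum_i\alpha_ib_i$ such that:*

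1. *$A$ is supported on at most $14k^7$ functions, all with $|\alpha_0|\le2k^4$ and $|\alpha_i|\le k^3$;*
2. *the law of $A(b)$ is the same for all $b\in\{0,1\}^k\setminus\{0\}$;*
3. *$\mathbb P(A(0)\ge0)-\mathbb P(A(b)\ge0)\ge k^{-7}/104$ for $b\ne0$.*

The proof has two ingredients. The first solves the problem when negative probabilities are allowed.

**Lemma 3.4.** *There are reals $\mu_{a,c}$, indexed by integers $|a|\le2k^3$ and $|c|\le k^2$, such that $\sum|\mu_{a,c}|=1$,*
$$\sum_{a+cs=v}\mu_{a,c}=0\quad\text{for all }s\in[k],\ v\in\mathbb Z,\qquad\text{and}\qquad\sum_{a\ge0}\sum_c\mu_{a,c}\ge\frac{1}{38k^{9/2}}.$$

The second supplies an uninformative background population from which negative mass can be subtracted.

**Lemma 3.5.** *There is a random function $G(b)=\sigma+\sum_{i<I}b_i-kb_I$, with integers $|\sigma|\le k^2$ and $I\in[k+1]$ and the convention $b_{k+1}=0$, that has two properties. The law of $G(b)$ does not depend on $b\in\{0,1\}^k$. With probability at least $\pi_0=1/(ek^2)$, $G$ is the function $b\mapsto|b|$.*

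*Proof of Lemma 3.3.* Let $\delta_{a,c}$ be the point mass at the function $b\mapsto a+c|b|$. Give $A$ the law
$$\sum_{a,c}|\mu_{a,c}|\,\mathrm{Law}(a+cG)\;+\;\pi_0\sum_{a,c}\mu_{a,c}\,\delta_{a,c}.$$
This measure is nonnegative because $\mathrm{Law}(a+cG)\ge\pi_0\delta_{a,c}$. It has mass one because $\sum\mu_{a,c}=0$.

After evaluation at $b$, the first sum does not depend on $b$. The second vanishes if $|b|\in[k]$, and gives $[0,\infty)$ mass at least $\pi_0/(38k^{9/2})$ if $b=0$. This proves items 2 and 3.

Each function in the support is determined by $c$, $I$ and its intercept, which has magnitude at most $2k^3+k^4\le2k^4$. There are at most $(2k^2+1)(k+1)(4k^4+1)\le14k^7$ such triples. ∎

Adding two context-independent types makes it costly to look at the part of the demand curve that changes.

**Lemma 3.6.** *Let $d\ge kmL$. There are an admissible pair $(\Theta,\mathcal U)$ with $\mathcal U=\{u_{\ell,x}:\ell\in[L],x\in[m]^k\}$, populations $D_s\in\Delta_{15k^7}(\Theta)$ for $s\in([m]^k)^L$, and demand curves $f_0,f_1$ as follows. The demand of $D_s$ at $u_{\ell,x}$ is $f_1$ if $x=s_\ell$, and $f_0$ otherwise. For some $\gamma\ge ck^{-11}$:*

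1. *$f_0=f_1$ on $[0,5/8]$;*
2. *under $f_0$, every price above $5/8$ has gap at least $\gamma$;*
3. *under $f_1$, every price at most $5/8$ has gap at least $\gamma$.*

*Proof of Theorem 3.2.* Let $N=\min\{m^k,\lfloor\sqrt{T/L}\rfloor\}\ge2$, and fix $X\subseteq[m]^k$ of size $N$. Draw $s_1,\dots,s_L$ independently and uniformly from $X$. In stage $\ell$, present each $u_{\ell,x}$ with $x\in X$ exactly $N$ times, in a fixed order. Any leftover rounds are arbitrary.

Fix $\ell$, and condition on the seller's randomness and the other secrets. Earlier stages do not depend on $s_\ell$. Call a price above $5/8$ a *probe*. Consider the hypothetical run of stage $\ell$ in which all feedback comes from $f_0$. Number the elements of $X$ in the order of their first probes, with unprobed elements last.

The true run agrees with this run until $s_\ell$ is probed. Suppose $s_\ell$ has number $r$. If it is probed, then $r-1$ other contexts were probed first, at cost at least $\gamma$ each. If it is never probed, its $N$ appearances cost at least $\gamma$ each. Either way the stage costs at least $\gamma(r-1)$, whose mean is $\gamma(N-1)/2$. Summing over the stages proves the theorem. ∎

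**Remark 3.7 (No fixed-parameter speedup).** Take $L=1$, $d=km$ and $T=m^{2k}$, and let $m\to\infty$ with $k$ large and fixed. This shows that no policy has regret $\phi(K)\,d^C\,T^{1/2-c}$, for any function $\phi$. Purchase bits can be simulated from market feedback, so the same holds in the original model. Moreover, in these instances the optimal price beats every other valuation by $\gamma$ (Appendix A.3). Allowing polynomial dependence on this margin therefore does not help.

**Remark 3.8 (The cost of a common price).** Suppose $n$ independent buyers see each product. If they can be priced one at a time, the algorithm of Lykouris et al. (2025) has per-capita regret $\widetilde O(K\sqrt{dT/n})$, which vanishes as $n\to\infty$. If they must all be offered the same price, Theorem 3.2 applies for every $n$.

### 3.2 Upper Bound: Arbitrary Populations

**Theorem 3.9.** *For all $d\geq 1$ and $T\ge2$, we have $R^*(\infty,d,T)\le C\sqrt{dT}\log^3(dT)$.*

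We may assume that $T$ exceeds an absolute constant. We first pass to a discrete game. Let $\mathcal P=\{0,1/T,\dots,1\}$ and $\xi=T^{-2}$. Nature picks a distribution $w$ on $[N]$. In each round it announces valuations $v_t:[N]\to\mathcal P$, which define $f_t(p)=w\{i:v_t(i)\ge p\}$. It also secretly fixes $\tilde f_t:\mathcal P\to\xi\mathbb Z\cap[0,1]$ with $\|\tilde f_t-f_t\|_\infty\le2\xi$. Both choices may depend on past prices. The seller posts $p_t\in\mathcal P$, sees $\tilde f_t(p_t)$, and incurs regret $\max_ppf_t(p)-p_tf_t(p_t)$.

**Lemma 3.10.** *Let $N=(2dT^5)^d$. Suppose that for every finitely supported prior on nature's pure strategies, some seller has expected regret at most $R$ in the discrete game. Then $R^*(\infty,d,T)\le R+C$.*

Fix such a prior. We use Thompson sampling: $p_t$ is drawn from the posterior law $\pi$ of the round's optimal price $p^*$. For the analysis, let $X_1,X_2,\dots$ be i.i.d. draws from $w$, given nature's strategy. These *imaginary buyers* play no part in the interaction. Set $W_m=(X_1,\dots,X_m)$.

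Fix a round, condition on the seller's history including $v_t$, and drop the index $t$. Let $\bar f=\mathbb Ef$ and $\Delta=f-\bar f$. With $I(\cdot\,;\cdot)$ denoting mutual information, define
$$\Gamma(p)=T^{-2}+\sum_m\frac{I(W_m;\tilde f(p))}{m},\qquad\bar\Gamma=\mathbb E_{p\sim\pi}\Gamma(p),$$
where $m$ ranges over the powers of two in $[1,T^3]$.

The key point is that few imaginary buyers suffice to detect an error in the mass of a light interval.

**Lemma 3.11.** *For all $p$, $\mathbb E\Delta(p)^2\le4\Gamma(p)$. For prices $p,p'$, let $S=\Gamma(p)+\Gamma(p')$ and $\mu=|\bar f(p)-\bar f(p')|$. Then every event $\mathcal A$ of probability $h>0$ satisfies*
$$\mathbb E\big[|\Delta(p)-\Delta(p')|\mathbf 1_{\mathcal A}\big]\le C\Big(h\sqrt S+\sqrt{hS\mu\log T}+S\log^2T\Big).$$

Chaining over the quantiles of $\pi$ turns this into a regret bound.

**Lemma 3.12.** *The conditional expected regret of the round is at most $C\sqrt{\bar\Gamma}\log^2T$.*

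*Proof of Theorem 3.9.* The entropy of $W_m$ is at most $m\log N$. Given the history, $p_t$ is independent of nature's strategy and of $W_m$. The chain rule for mutual information therefore gives
$$\sum_t\mathbb E\bar\Gamma_t\le T^{-1}+C\log T\log N.$$
By Lemma 3.12 and Cauchy–Schwarz, the Bayesian regret is at most $C\sqrt{T\log N}\log^{5/2}T$. Now apply Lemma 3.10. ∎

## 4 Doubly Logarithmic Regret with Few Types

**Theorem 4.1.** *Given an upper bound $K\ge2$ on the number of types and $T\ge16$, the deterministic Algorithm 1 has regret at most $(K+d)^{O(K)}\log\log T$ on every sequence of contexts.*

With the lower bound of Kleinberg and Leighton (2003), this gives $R^*(K,d,T)=\Theta(\log\log T)$ for all fixed $K$ and $d$. Omitted proofs are in Appendix B.

The algorithm compares an optimistic population with a pessimistic demand curve. Where they disagree, the pessimistic curve puts mass on a short interval that the optimistic population avoids. The seller prices just above that interval. High demand is then cheap and refutes the pessimist. Low demand is expensive, but it lets the seller *record* that mass is present there. Records constrain future optimism, and a polynomial argument shows that few are ever needed.

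**Parameters.** Set
$$n=\tbinom{K+d+1}{K},\qquad B=6d(4K)^{2K+1},\qquad M=8K4^K(B+1)n,\qquad\varepsilon_j=M^{-2^{j+2}}.$$
The *scales* are $j\in[J]$, where $J\geq 1$ is least with $\varepsilon_J\le1/T$. For $0\le i\le2K$, set
$$\delta_j=\varepsilon_j^{1/8},\qquad\rho_{j,i}=\varepsilon_j^{2(4K)^i},\qquad\tau_j=\rho_{j,2K}.$$

**Phases and hypotheses.** Let $Y$ consist of $0$, $1$ and all demands observed so far. These are subset sums of the market shares, so $|Y|\le2^K$. Whenever $Y$ grows, we start a new *phase* and reset everything else.

A hypothesis at scale $j$ consists of points $\vartheta_1,\dots,\vartheta_K$ from a $\tau_j$-net of $\Theta$, and a monotone map $\psi:2^{[K]}\to Y$ with $\psi(\emptyset)=0$ and $\psi([K])=1$. At the current context $u$ it predicts
$$h(p)=\psi(\{r:\langle\vartheta_r,u\rangle\ge p\}).$$
Every hypothesis starts the phase with weight one.

The *pessimistic curve* $g_j(p)$ is the largest $y\in Y$ such that the hypotheses with $h(p)<y$ carry at most a $\delta_j^2$ fraction of the weight at scale $j$. It is a nonincreasing, left-continuous step function, equal to $1$ for $p\le0$ and to $0$ for $p>1$.

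**Records.** A record at scale $j$ is a tuple $(u,a,i,w)$. A population $D$ *satisfies* it if
$$D\{\theta:|\langle\theta,u\rangle-a|\le5\rho_{j,i+1}\}\ge w.$$
We call $D\in\Delta_K(\Theta)$ *plausible* if it violates at most $B$ of the phase's records at each scale.

The next lemma finds the short interval. We suppress the scale $j$.

**Lemma 4.2.** *Let $x<x'$. Let $Q$ be a distribution supported on at most $K$ reals, each farther than $\rho_0$ from both $x$ and $x'$. Let $G$ be a finitely supported measure with $G([x-\tau,x'+\tau))>Q([x,x'))$. Then there are $i\in\{0,\dots,2K-1\}$ and $[a,b)\subseteq[x-\tau,x'+\tau)$ such that*
$$b-a\le4\rho_{i+1}\qquad\text{and}\qquad G([a,b))>Q([a-\rho_i/2,\,a+\rho_i/2]).$$

**Algorithm 1: Pricing with records** (one round, with context $u$)

1. Choose a plausible $D$ and $q\in[0,1]$ such that $\mathsf{dem}_D(q,u)>0$ and $\mathsf{rev}_D(q,u)$ is within $1/T$ of its supremum over such pairs. Let $Q$ be the law of $\langle\theta,u\rangle$ under $D$, and let $f=\mathsf{dem}_D(\cdot,u)$.
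2. Set $x_0=-1$. For $j\in[J]$, choose $x_j\in[q-2\varepsilon_j,q-\varepsilon_j]$ farther than $\varepsilon_j^2$ from every atom of $Q$.
3. Let $j\in[J]$ be least with $g_j(x_j+\tau_j)<f(x_j)$.
   - **(a)** If there is no such $j$, post $p=x_J$.
   - **(b)** Otherwise, if $g_j(x_{j-1}-\tau_j)<f(x_{j-1})$, post $p=x_{j-1}$.
   - **(c)** Otherwise, let $y^-$ be the largest element of $Y$ below $f(q)$, and let $\tilde g=\max\{g_j,y^-\}$. Define $G$ by $G([a,b))=\tilde g(a)-\tilde g(b)$. Apply Lemma 4.2 at scale $j$ to $x_{j-1},x_j,Q,G$, obtaining $i,a,b$. Post $p=b+\tau_j$.
4. Observe $y$. If $y\notin Y$, add it to $Y$, start a new phase and end the round.
5. In case (c), if $y\le\tilde g(b)$, add the record $(u,a,i,G([a,b)))$ at scale $j$. In that event, also *boost* each scale-$j$ hypothesis with $h(a)<g_j(a)$, multiplying its weight by $1/\delta_j$.
6. At every scale $j'$, set to zero the weight of each $h$ with $h(p+\tau_{j'})>y$ or $h(p-\tau_{j'})<y$.

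Step 2 is possible because $2K\varepsilon_j^2<\varepsilon_j$, and it gives $x_0<\dots<x_J<q$. In case (c), we have $\tilde g(x_{j-1}-\tau_j)\ge f(x_{j-1})$. We also have $\tilde g(x_j+\tau_j)<f(x_j)$, because $y^-<f(q)\le f(x_j)$. Hence Lemma 4.2 applies, and the posted price lies in $[x_{j-1},q]$.

**Lemma 4.3.** *In each phase, at most $M$ records are made at each scale.*

Consider a round that makes no record and does not end the phase. Call it a *high surprise* at scale $j$ if $y>g_j(p-\tau_j)$, and a *low surprise* at scale $j$ if $y<g_j(p+\tau_j)$.

**Lemma 4.4.** *The algorithm is well defined, and $D_\star$ is always plausible. In each phase, scale $j$ has at most $B$ low surprises and at most $B\delta_j^{-3}$ high surprises.*

*Proof of Theorem 4.1.* Since $D_\star$ is plausible, a round with $y\ge f(q)$ has gap at most $q-p+1/T$. Consider a round that does not end its phase.

- In case (a), either $y\ge f(x_J)\geq f(q)$ and the gap is at most $3/T$, or the round is a low surprise at scale $J$.
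- In case (b), $j\ge2$ because $g_1(x_0-\tau_1)=1$. If $y\ge f(x_{j-1})$, the round is a high surprise at scale $j$ with $y\ge f(q)$. Otherwise, by the minimality of $j$, it is a low surprise at scale $j-1$.
- In case (c), either a record is made or $y>\tilde g(b)$. The latter is a high surprise at scale $j$. It has $y\ge f(q)$, because $y\in Y$ and $y>y^-$.

Each high surprise in this list at a scale $j\ge2$ has gap at most $2\varepsilon_{j-1}+1/T$. Apart from the $1/T$ terms, their total cost in a phase is at most
$$2\varepsilon_{j-1}B\delta_j^{-3}=2B\varepsilon_{j-1}^{1/4}\le2B.$$
We charge one for each record, low surprise, high surprise at scale 1, and phase-ending round. Since $\delta_1=1/M$, the regret is at most
$$3+2^K\big(1+BM^3+J(M+3B)\big).$$
Finally, $B,M\le(K+d)^{O(K)}$ and $J=O(\log\log T)$. ∎

**Remark 4.5 (Location of the transition).** Suppose $2\lceil\log_2T\rceil\le d\le\log^{O(1)}T$. The minimax regret is $T^{o(1)}$ when $K=o(\log T/\log\log T)$, and $T^{1/2+o(1)}$ when $K\ge15\lceil\log_2T\rceil^7$.

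## 5 Discussion

Without sampling noise, a fixed number of types can be priced at the same rate in $T$ as a single type. Polylogarithmically many types can already conceal a profitable product from a seller who observes demand exactly, and further types add only logarithmic factors.

We have not located the transition within the range left by Remark 4.5. Relatedly, for fixed $K$, the worst-case degree of the polynomial dependence on $d$ lies between $\Omega(K^{1/7})$ and $O(K)$. A smaller population in Lemma 3.3 would narrow both gaps. Our upper bounds are also purely statistical: Theorem 3.9 is nonconstructive, and Algorithm 1 is inefficient and needs a bound on $K$.

# Appendix

## A Proofs for Section 3

### A.1 A Switching Component with a Visible Projection (Proof of Lemma 3.4)

Let $F(z)=(k+1)^{-2}\sum_{r,r'=0}^kz^{r-r'}$ be the normalized Fejér kernel. On the unit circle, $F(z)=|\frac1{k+1}\sum_{r=0}^kz^r|^2\in[0,1]$. It equals one at $z=1$ and vanishes at the other $(k+1)$-th roots of unity. Define
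$$P(z,y)=\prod_{s=1}^k\big(1-F(yz^{-s})\big)=\sum_{a,c}\nu_{a,c}z^ay^c.$$
The coefficients are real and are supported on $|a|\le k^3$, $|c|\le k^2$.

For $s\in[k]$, the Laurent polynomial $P(z,z^s)$ is identically zero. Thus $\sum_{a+cs=v}\nu_{a,c}=0$ for every $v$, and in particular $\sum\nu_{a,c}=0$.

Since $|P|\le1$ on the torus, Parseval's identity gives $\sum\nu_{a,c}^2\le1$. There are at most $9k^5$ coefficients, so $\|\nu\|_1\le3k^{5/2}$.

Let $N_v=\sum_{a\ge v}\sum_c\nu_{a,c}$, which vanishes unless $-k^3<v\le k^3$. For $\zeta=e^{2\pi i/(k+1)}$, summation by parts gives
$$1=P(\zeta,1)=(1-\zeta^{-1})\sum_vN_v\zeta^v.$$
As $|1-\zeta^{-1}|\le2\pi/k$, some $v$ has $|N_v|\ge1/(4\pi k^2)$. Take $\mu_{a,c}=\operatorname{sign}(N_v)\,\nu_{a+v,c}/\|\nu\|_1$, and note that $12\pi<38$. ∎

### A.2 The Background Population (Proof of Lemma 3.5)

Draw $r_1,\dots,r_k$ independently and uniformly from $\{0,\dots,k\}$. Let $I$ be the first index with $r_I=k$, or $I=k+1$ if there is none. Define
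$$Z_i=\begin{cases}(r_i+b_i)\bmod(k+1),&i\le I,\\ r_i,&i>I.\end{cases}$$
Whether $i\le I$ is determined by $r_1,\dots,r_{i-1}$. Hence $Z_i$ is uniform given these variables, and the $Z_i$ are i.i.d. uniform for every $b$. Moreover,
$$\sum_iZ_i=\sum_ir_i+\sum_{i<I}b_i-kb_I.$$

The event $I=k+1$ has probability $(k/(k+1))^k\ge1/e$. On this event, $\sum r_i$ takes at most $k^2$ values. So some $\sigma_0\in[0,k^2]$ satisfies $\mathbb P(I=k+1,\ \sum r_i=\sigma_0)\ge1/(ek^2)$. Set $G(b)=\sum_iZ_i-\sigma_0$. ∎

### A.3 The Pricing Instance (Proof of Lemma 3.6)

Take $A$ from Lemma 3.3. Let $\beta=\mathbb P(A(b)\ge0)$ for $b\ne0$, and let $\beta+\delta=\mathbb P(A(0)\ge0)$. Set
$$\lambda=\frac1{24k^4},\qquad\eta=\frac\lambda2,\qquad\gamma=\frac38\eta\delta,\qquad v_{\rm lo}=\frac34\Big(\frac12+\eta\beta\Big)+\gamma.$$
Then $\gamma\ge ck^{-11}$ and $3/8+\gamma\le v_{\rm lo}<1/2$.

Index $kmL$ of the coordinates by $(\ell,i,z)\in[L]\times[k]\times[m]$, and set any other coordinates to zero. Let $\Theta=[0,k^{-1/2}]^d$ and $u_{\ell,x}=k^{-1/2}\sum_ie_{\ell,i,x_i}$. This pair is admissible.

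The population $D_s$ puts mass $1/2$ on a type with constant valuation $3/4$, and mass $1/2-\eta$ on a type with constant valuation $v_{\rm lo}$. The remaining mass $\eta$ follows the law of the random type
$$\theta_{\ell,i,z}=k^{-1/2}\Big(\tfrac34+\lambda\alpha_0+k\lambda\alpha_i\mathbf 1\{z\ne s_{\ell,i}\}\Big).$$
The bracket lies in $[5/8,7/8]$, because $|\alpha_0|+k|\alpha_i|\le3k^4$. At $u_{\ell,x}$ this type has valuation
$$\tfrac34+\lambda A(b)\in[5/8,7/8],\qquad b_i=\mathbf 1\{x_i\ne s_{\ell,i}\}.$$
By Lemma 3.3, the demand curve depends only on whether $x=s_\ell$. Item 1 follows because these valuations are all at least $5/8$.

Under either curve, the revenue obeys the following bounds.

- For $p\le5/8$, it is at most $\max\{v_{\rm lo},\frac58(\frac12+\eta)\}=v_{\rm lo}$, with equality at $p=v_{\rm lo}$.
- For $5/8\le p\le3/4-\lambda$, it is at most $(\frac34-\lambda)(\frac12+\eta)\le3/8\le v_{\rm lo}-\gamma$.
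- For $p>3/4$, it is at most $\eta\le v_{\rm lo}-\gamma$.

On $(3/4-\lambda,3/4]$ the demand is constant, since $A$ is integer-valued. The revenue at $3/4$ is $v_{\rm lo}-\gamma$ under $f_0$, and $v_{\rm lo}+\gamma$ under $f_1$. This proves items 2 and 3, as well as the margin claimed in Remark 3.7. ∎

### A.4 Reduction to the Discrete Game (Proof of Lemma 3.10)

The seller has finitely many pure strategies in the discrete game. Each strategy of nature therefore gives a regret vector in a bounded subset of a finite-dimensional space. Apply von Neumann's minimax theorem to a finite $1$-net of these vectors in the supremum norm. We obtain a randomized seller with expected regret at most $R+1$ against every strategy of nature.

To run this seller in the pricing problem, fix a $T^{-5}$-net $\vartheta_1,\dots,\vartheta_N$ of $\Theta$, repeating points if necessary. Let $w$ be the law of the net point nearest to $\theta\sim D_\star$. After seeing $u_t$, draw $\zeta_t$ uniformly from $[0,1/T]$ and announce
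$$v_t(i)=\max\{p\in\mathcal P:p-\zeta_t\le\langle\vartheta_i,u_t\rangle\}.$$
When the simulated seller chooses $p$, post $p-\zeta_t$, and return the observed demand rounded down to a multiple of $\xi$.

For a fixed type $\theta$, the probability that some point of $\mathcal P-\zeta_t$ separates its valuation from that of its net point is at most $T^{-4}$. By Markov's inequality and a union bound, with probability at least $1-1/T$,
$$|\mathsf{dem}_\star(p-\zeta_t,u_t)-f_t(p)|\le\xi\quad\text{for all }t\in[T],\ p\in\mathcal P.$$
While this holds, the feedback is legal in the discrete game. Replacing it by legal feedback after any failure defines a mixed strategy of nature, in which nature simulates the adversary and the shifts.

On the good event, rounding the true optimal price down to $\mathcal P$ shows that $\max_ppf_t(p)$ is at least the optimal revenue minus $1/T+\xi$. The true revenue is at least $p_tf_t(p_t)-1/T-\xi$. These errors sum to $O(1)$, and the bad event contributes at most one in expectation. ∎

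### A.5 Information in Two Prices (Proof of Lemma 3.11)

Given the history and nature's strategy, $f$ and $\tilde f$ are fixed and the $X_i$ are i.i.d. from $w$. Write $I_m(p)=I(W_m;\tilde f(p))$.

**Variance.** Let
$$\phi=\mathbb P(v(X_1)\ge p\mid\tilde f(p))=\mathbb E[f(p)\mid\tilde f(p)].$$
Pinsker's inequality gives $I_1(p)\ge2\operatorname{Var}\phi$, and we have $|\phi-f(p)|\le4\xi$. The standard deviation of $f(p)$ is thus at most $\sqrt{I_1(p)/2}+4\xi\le2\sqrt{\Gamma(p)}$.

**A tail bound.** Assume $p\le p'$, and let $Z=\Delta(p)-\Delta(p')$. The true mass of $[p,p')$ is $\mu+Z$, and $|Z|\le1$. We claim that
$$\mathbb P(|Z|\ge\varepsilon)\le\frac{C(\mu+\varepsilon)S\log T}{\varepsilon^2}\qquad\text{for }200\sqrt S\le\varepsilon\le1.\tag{1}$$

Choose a power of two $m$ between $C_1(\mu+\varepsilon)\varepsilon^{-2}\log T$ and twice that number, where $C_1$ is a large constant. Since $\varepsilon\ge200/T$, we have $m\le T^3$ for large $T$. Let $\hat\mu$ be the fraction of $X_1,\dots,X_m$ with valuation in $[p,p')$. Let $E$ be the event $|\hat\mu-\mu|\ge\varepsilon/2$, which is determined by $W_m$.

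Condition on nature's strategy and put $z=\max\{|Z|,\varepsilon\}$. Each summand of $\hat\mu$ has variance at most $\mu+z$, and $z^2/(\mu+z)$ increases with $z$. Bernstein's inequality therefore gives $|\hat\mu-\mu-Z|<z/4$, except with probability $T^{-2}$. Outside this exception,
$$|Z|\ge\varepsilon\ \Longrightarrow\ E\ \Longrightarrow\ |Z|>\varepsilon/4.$$

Let $H$ be the event $|\tilde f(p)-\bar f(p)|>\varepsilon/16$, and define $H'$ likewise at $p'$. Since $2\xi\le\varepsilon/32$, the event $|Z|>\varepsilon/4$ implies $H\cup H'$. Also, $H$ implies $|\Delta(p)|>\varepsilon/32$. By Chebyshev's inequality, $\mathbb P(H)\le4096S/\varepsilon^2\le1/8$.

The Donsker–Varadhan inequality with test function $\mathbf 1_E\mathbf 1_H$ gives
$$\mathbb P(E\cap H)\le I_m(p)+\log\big(1+(e-1)\mathbb P(E)\mathbb P(H)\big)\le I_m(p)+\tfrac14\mathbb P(E).$$
The same holds for $H'$. Hence $\mathbb P(E)\le T^{-2}+I_m(p)+I_m(p')+\frac12\mathbb P(E)$, and so
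$$\mathbb P(|Z|\ge\varepsilon)\le3T^{-2}+2I_m(p)+2I_m(p')\le2mS.$$
This proves (1).

**Integration.** Let $\varepsilon_0=200\sqrt S+\sqrt{S\mu\log T/h}$. Bound $\mathbb P(\mathcal A,\,|Z|\ge\varepsilon)$ by $h$ for $\varepsilon<\varepsilon_0$, and by (1) otherwise. Since $\varepsilon_0\ge1/T$,
$$\mathbb E[|Z|\mathbf 1_{\mathcal A}]\le h\varepsilon_0+\frac{CS\mu\log T}{\varepsilon_0}+CS\log^2T.$$
Substituting $\varepsilon_0$ gives the lemma. ∎

### A.6 Chaining over Posterior Quantiles (Proof of Lemma 3.12)

Assume $\bar\Gamma\le1$, since otherwise there is nothing to prove. The posted price is an independent copy of $p^*$. The expected regret is therefore
$$\mathbb E[p^*\Delta(p^*)]\le\mathbb E[\Delta(p^*)_+].$$

Let $\Pi$ be the quantile function of $\pi$. Using extra randomness, write $p^*=\Pi(x^*)$ with $x^*$ uniform on $[0,1)$. Compose $f,\bar f,\Delta,\Gamma$ with $\Pi$, and keep the same names. Then $f$ and $\bar f$ are nonincreasing, and $\int\Gamma=\bar\Gamma$. A subscript $j$ will denote averaging over the dyadic interval of length $2^{-j}$ that contains the argument.

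Choose an integer $r\geq 0$ with $\sqrt{\bar\Gamma}/2<2^{-r}\le\sqrt{\bar\Gamma}$, so that $r\le\log_2(2T)$. Let $x^\dagger=x^*-2^{-r}\bmod1$, which is also uniform.

If $x^*\ge2^{-r}$, the level-$r$ interval of $x^\dagger$ lies to the left of $x^*$. Then $f(x^*)\le f_r(x^\dagger)$ and $\bar f(x^*)\le\bar f_r(x^\dagger)$. In all cases, it follows that
$$\Delta(x^*)_+\le|\Delta_r(x^\dagger)|+\big(\bar f_r(x^\dagger)-\bar f(x^*)\big)+2\cdot\mathbf 1\{x^*<2^{-r}\}.$$
The middle term has mean zero, and the last has mean at most $2\sqrt{\bar\Gamma}$.

For the first term, we telescope from $\Delta_0$. Lemma 3.11 gives $\mathbb E|\Delta_0|\le2\sqrt{\bar\Gamma}$. Fix $j<r$ and put $h=2^{-j}$. On a dyadic interval $V$ of length $h$,
$$|\Delta_{j+1}-\Delta_j|\le\frac2{h^2}\iint_{V\times V}|\Delta(x)-\Delta(x')|\,dx\,dx'.$$
Let $\Gamma_V$ be the average of $\Gamma$ on $V$, and let $\mu_V$ be the oscillation of $\bar f$ on $V$. Then $\sum_Vh\Gamma_V=\bar\Gamma$ and $\sum_V\mu_V\le1$. Apply Lemma 3.11 with $\mathcal A=\{x^\dagger\in V\}$, followed by Jensen's inequality and Cauchy–Schwarz:
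$$\begin{aligned}\mathbb E|(\Delta_{j+1}-\Delta_j)(x^\dagger)|&\le C\sum_V\Big(h\sqrt{\Gamma_V}+\sqrt{h\Gamma_V\mu_V\log T}+\Gamma_V\log^2T\Big)\\&\le C\Big(\sqrt{\bar\Gamma\log T}+2^j\bar\Gamma\log^2T\Big).\end{aligned}$$
Summing over $j<r$ and using $2^r\le2/\sqrt{\bar\Gamma}$ completes the proof. ∎

## B Proofs for Section 4

We fix a scale and suppress its index. Our parameters satisfy
$$\rho_{i+1}=\rho_i^{4K},\qquad K\rho_{i+1}<\rho_i,\qquad8\rho_{i+1}\le\rho_i,\qquad\rho_0\le\frac1{5n}\le\frac18.$$

### B.1 Localizing a Disagreement (Proof of Lemma 4.2)

The atoms of $Q$ in $[x,x')$ have at most $K-1$ consecutive spacings. So for some even $i\le2K-2$, no spacing lies in $(\rho_{i+2},\rho_i]$. Group these atoms into maximal clusters whose consecutive spacings are at most $\rho_{i+2}$. Each cluster has diameter less than $\rho_{i+1}$, and is farther than $\rho_i$ from all other atoms of $Q$.

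To a cluster with leftmost point $v$, assign the interval $[v-2\rho_{i+1},v+2\rho_{i+1})$. It lies inside $[x,x')$ and contains every point within $\rho_{i+1}$ of the cluster.

Suppose $G$ gives one of these intervals more mass than $Q$ gives its cluster. Take that interval as $[a,b)$. No atom outside the cluster is within $\rho_i/2$ of $a$, so the conclusion holds with index $i$.

Otherwise, the total $G$-mass of these intervals is at most $Q([x,x'))$. Then $G$ has an atom $a\in[x-\tau,x'+\tau)$ outside all of them. This point is farther than $\rho_{i+1}$ from every atom of $Q$; for atoms outside $[x,x')$, use $\rho_0-\tau>\rho_{i+1}$. The conclusion holds with index $i+1$ and $b=\min\{a+\rho_{i+2},x'+\tau\}$. ∎

### B.2 Counting Records (Proof of Lemma 4.3)

We need a robust version of the fact that triangular matrices have full rank. Its proof is the usual determinant argument, applied in a barycentric spanner (Awerbuch and Kleinberg, 2008).

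**Lemma B.1.** *Let $A\in[-1,1]^{m\times m}$ have rank at most $n$, and let $0<\eta\le(5n)^{-3}$. If $|A_{tt}|\ge\sqrt\eta$ for all $t$, and $|A_{ts}|\le\eta$ for all $s<t$, then $m<4n$.*

*Proof.* Otherwise we may assume $m=4n$. Choose rows that form a basis of the row space of maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $A_{ts}=\langle\alpha_t,\beta_s\rangle$ for some $\alpha_t,\beta_s\in[-1,1]^n$.

Let $V_t=\eta^2I+\sum_{s<t}\beta_s\beta_s^\top$. Then $\alpha_t^\top V_t\alpha_t\le5n\eta^2$. By Cauchy–Schwarz, $\beta_t^\top V_t^{-1}\beta_t\ge1/(5n\eta)$. The matrix determinant lemma and the AM–GM inequality give
$$(5n\eta)^{-4n}\le\frac{\det V_{m+1}}{\det V_1}\le\Big(\frac{5n}{\eta^2}\Big)^n.$$
Thus $\eta^{-2}\le(5n)^5$, a contradiction. ∎

Now group the records of a phase by $(i,w)$. Since $w$ is a difference of two elements of $Y$, there are at most $2K4^K$ groups. Fix one, and list its records $(u_t,a_t,i,w)$ in order. Each $a_t$ lies in $[-1,1]$, because $G$ is supported in $[0,1]$ and charges a short interval starting at $a_t$.

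Let $D_t$ be the plausible population chosen when record $t$ was made. It violates at most $B$ earlier records. We can therefore color the records greedily with $B+1$ colors so that each $D_t$ satisfies all earlier records of the same color. Restrict attention to one color.

Call a type $\theta\in\operatorname{supp}D_t$ *far* if $|\langle\theta,u_t\rangle-a_t|>\rho_i/2$. By Lemma 4.2, the types that are not far have mass less than $w$. Define
$$P_t(u,a)=\prod_{\theta\text{ far}}\frac{a-\langle\theta,u\rangle}{2},\qquad A_{ts}=P_t(u_s,a_s).$$
Each $P_t$ has degree at most $K$ in $d+1$ variables, so $A$ has rank at most $n$. Every factor has magnitude at most one at every record.

Put $\eta=(\rho_i/4)^{2K}\le(5n)^{-3}$. Then $|A_{tt}|\ge\sqrt\eta$. For $s<t$, the types of $D_t$ whose valuation at $u_s$ is within $5\rho_{i+1}$ of $a_s$ have mass at least $w$. One of them must be far, so
$$|A_{ts}|\le\tfrac52\rho_i^{4K}\le\eta.$$
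By Lemma B.1, each color has fewer than $4n$ records. The total is at most $2K4^K(B+1)\cdot4n=M$. ∎

### B.3 The Weight Potential (Proof of Lemma 4.4)

We argue by induction over the rounds of a phase. Assume the algorithm has been well defined so far, so that Lemma 4.3 applies to the records already made.

**Size of the class.** The hypothesis class $\mathcal H$ at this scale satisfies
$$\log(e|\mathcal H|)\le1+K2^K+Kd\log(2d/\tau)\le3Kd(4K)^{2K}\log(1/\varepsilon)=B\log(1/\delta).$$

**A surviving hypothesis.** List the true types as $\theta_1,\dots,\theta_K$, padding with zero masses if needed. Let $h^\star$ use their nearest net points, and let $\psi(S)$ be the true mass of $S$ rounded down to $Y$. Then $h^\star(p)\le\mathsf{dem}_\star(p-\tau,u)$ for all $p$. Moreover, if $y=\mathsf{dem}_\star(p,u)$ belongs to $Y$, then
$$h^\star(p+\tau)\le y\le h^\star(p-\tau).$$
So Step 6 never removes $h^\star$.

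**False records boost $h^\star$.** Suppose a record is made and $h^\star$ is not boosted. Since $\tilde g(a)>\tilde g(b)\ge y^-$, we have $\tilde g(a)=g(a)$. Therefore
$$\mathsf{dem}_\star(a-\tau,u)\ge h^\star(a)\ge\tilde g(a),\qquad\mathsf{dem}_\star(b+\tau,u)=y\le\tilde g(b).$$
The true valuations thus have mass at least $w=\tilde g(a)-\tilde g(b)$ in $[a-\tau,b+\tau)$. This interval lies within $5\rho_{i+1}$ of $a$, so $D_\star$ satisfies the record.

**Total weight.** By the definition of $g$, at any price $p$ the hypotheses with $h(p)<g(p)$ carry at most a $\delta^2$ fraction of the weight. Those with $h(p)\le g(p)$ carry more than a $\delta^2$ fraction. Consequently, the total weight is multiplied by at most:

- $1+\delta$ when a record is made at this scale;
- $1-\delta^2$ in a high surprise;
- $\delta^2$ in a low surprise.

It does not increase in any other round.

Suppose $h^\star$ has been boosted $F$ times, and there have been $U$ high and $V$ low surprises. There are at most $M\le1/\delta$ records, so
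$$\delta^{-F}\le e|\mathcal H|\,(1-\delta^2)^U\delta^{2V}.$$
Taking logarithms gives
$$(F+2V)\log(1/\delta)+U\delta^2\le B\log(1/\delta).$$
Hence $F\le B$, $V\le B$ and $U\le B\delta^{-3}$. In particular, $D_\star$ violates at most $B$ records at each scale and remains plausible. The total weight at each scale stays positive, so the next round is well defined. ∎
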